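\documentclass[12pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Balancing time-varying demand-supply at any load below capacity:
internal models that communicate through circulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
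\maketitle

\begin{abstract}
Load balancing is studied for a connected distribution network with edge
capacities, in which each edge measures only the difference between the
quantities stored at its ends. Demand and supply come from a known real analytic
exosystem, whose unknown state lies in a compact invariant set. The nodes either
have no losses, or have analytic monotone losses of which at least one is strongly
monotone. We prove that if the steady state demand across every cut is strictly
below its capacity, then time-invariant, locally Lipschitz edge controllers with
no communication links balance the load exactly, uniformly on compact sets of
initial conditions. The non-strict cut condition is necessary. The order of the
controllers does not depend on the capacities. The edges exchange their estimates
through the network itself, by means of small oscillating flows that form a
circulation when the estimates agree.
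\end{abstract}

\section{Introduction}

Internal models placed at the edges of a distribution network can equalize the
stored quantities in spite of unmeasured time-varying demand and supply
\cite{DP,BDP}. In the design of \cite{DP} the steady state flow is linear in the
state of the exosystem and is carried by a spanning tree. When the edges have
finite capacity, the flow may have to use all the edges and to depend nonlinearly
on the demand. The edges must then act on a common estimate of the demand. This is
hard to obtain: their only measurement is the regulation error, which has to
vanish, and flow errors that add up to a circulation never appear in it. The
constrained controller in \cite{DP} presupposes an estimator at each edge, and the
design of these estimators is left open there. So are nonlinear exosystems,
internal models for unequal nonlinear nodes, and a rigorous treatment of storage
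constraints.

{\it Main contribution.} We give one construction that deals with these four
questions. It applies to real analytic exosystems on compact invariant sets, which
include sinusoids of unknown frequency and chaotic systems, and to the lossless or
analytic monotone nodes of Assumption \ref{a.nodes}. Let $\rho$ be the largest
ratio between the steady state demand across a cut and the capacity of the cut.
The load balancing problem has no solution if $\rho>1$ (Lemma \ref{l.nec}). If
$\rho<1$, it is solved globally by explicit controllers whose order is independent
of the capacities, with an arbitrarily small overshoot of the storages (Theorem
\ref{th1}). For lossless nodes and the exosystems of \cite{DP}, we also determine
exactly which edges can estimate the state of the exosystem (Theorem \ref{th2}).

The idea is to use the invisibility of circulations. Each edge of a cycle adds to
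its flow a small carrier, modulated by its own estimate. A node of the cycle then
receives the difference between the estimates of two consecutive edges. Mass
balance thus computes the coupling term of a consensus algorithm, and this term
disappears from the storages at agreement. No common initialization or common
clock phase is needed. The design does use the graph, the capacities and the
models, and it leaves a small circulation in the steady state flow.

{\it Literature review.} Flow constraints under constant demand are treated in
\cite{WS,SDT,TSD}, and \cite{SDT} lists time-varying demand as an open problem. In
\cite{BDA}, time-varying demand and capacities are handled by controllers that
exchange prices. Discontinuous feedback rejects bounded demand without any model
\cite{BMU,CCR}, and saturated static feedback achieves practical regulation
\cite{BBGP}. Our concern is exact regulation by Lipschitz controllers with bounded
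states, as in \cite{DP}. It was observed in \cite{VG}, for a centralized
feedforward problem, that nonlinear steady state inputs make better use of
saturated redundant actuators.

Several of our tools are known. Lemma \ref{l.im} combines the high-gain internal
model of \cite{BI} with a Noetherian argument from observability theory
\cite{GK}. Making a distributed observer imitate a centralized one by strong
diffusive coupling is the method of \cite{KSC}, where the coupling travels on
communication links. Signaling through the plant is a classical idea in
decentralized control \cite{AM}, and small injected alternating signals are used
for load sharing among inverters \cite{TJUM}. We are not aware of earlier work
that realizes the diffusive coupling by modulated circulations, or that obtains
exact balancing of time-varying demand for every $\rho<1$ with decentralized
Lipschitz controllers of fixed order.

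Section \ref{sec1} states the problem and the necessary condition. Section
\ref{sec2} contains the controllers and the main theorem. Section \ref{sec3} is
devoted to harmonic demand, and Section \ref{sec4} concludes.

\section{Distribution networks with capacity constraints}\label{sec1}

The networks studied here are described by
\begin{equation}\label{plant}
\dot w=s(w),\qquad \dot x=f(x)+B\lambda+d(w),\qquad z=B^Tx .
\end{equation}
The matrix $B$, with columns $b_k$, is the incidence matrix of a graph $G=(V,E)$
with $n\ge2$ nodes, edges $k=1,\ldots,m$ and no self-loops. The vectors
$x\in\R^n$, $\lambda\in\R^m$ and $d(w)\in\R^n$ collect the stored quantities, the
flows, and the demand and supply. The term $f(x)=(f_1(x_1)\ldots f_n(x_n))^T$
models losses. The flows must satisfy $|\lambda_k|\le c_k$, with $c_k>0$. Other
intervals, such as those of one-way edges, reduce to this case by shifting
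$\lambda$ and adding a constant to $d$. We write $|\cdot|$ for the Euclidean norm
and $\cR,\cN$ for range and null space. A {\em circulation} is an element of
$\cN(B)$.

\begin{assumption}\label{a.graph}
$G$ is connected.
\end{assumption}

\begin{assumption}\label{a.exo}
The state $w\in\R^{n_w}$ lies in a compact set $\cW$, which is invariant forward
and backward in time. The maps $s$ and $d$ are real analytic near $\cW$.
\end{assumption}

\begin{assumption}\label{a.nodes}
Either (a) $f=0$, or (b) every $f_i:\R\to\R$ is real analytic and nonincreasing,
and $f_1'\le-\mu$ for some $\mu>0$.
\end{assumption}

\noindent{\bf Load balancing under capacity constraints.} Find controllers
\begin{equation}\label{class}
\dot{\bar\eta}_k=\Phi_k(\bar\eta_k,z_k),\qquad
\lambda_k=\Psi_k(\bar\eta_k,z_k),\qquad k=1,\ldots,m,
\end{equation}
with $\Phi_k,\Psi_k$ locally Lipschitz and $|\Psi_k|\le c_k$, such that every
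closed-loop solution exists for all $t\ge0$, has bounded controller states, and
satisfies $z(t)\to0$, uniformly on compact sets of initial conditions. Each
$\bar\eta_k$ consists of finitely many real variables and at most one angle.

\medskip
A balanced solution has the form $x=\one_nx_*$, where
\begin{equation}\label{mean}
\dot x_*=\frac1n\one_n^T\big(f(\one_nx_*)+d(w)\big).
\end{equation}
In case (a) we let $x_*=\one_n^Tx/n$, which solves (\ref{mean}) for any flow, and
we set $y=w$, $\cK=\cW$. In case (b) the right-hand side of (\ref{mean}) has slope
at most $-\mu/n$ in $x_*$. For each solution $w$ there is then exactly one
solution $x_*$ that is bounded on $\R$, and the bound is uniform in $w$. We choose
this solution and set $y=(x_*,w)$. These pairs form a compact invariant set
$\cK$. In both cases $y$ obeys an analytic differential equation near $\cK$.

Define $Y=\one_n\one_n^T/n-I_n$ and
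\[
D(y)=Y\big(f(\one_nx_*)+d(w)\big),\qquad \tilde x=x-\one_nx_*,\qquad
\Delta=f(x)-f(\one_nx_*).
\]
Then
\begin{equation}\label{err}
\dot{\tilde x}=\Delta+B\lambda-D(y),\qquad z=B^T\tilde x,\qquad
\tilde x_i\Delta_i\le0\quad(i\in V),
\end{equation}
so that $D(y)$ is what the edges have to deliver in steady state. For a nonempty
proper subset $U$ of $V$, let $\one_U$ be its indicator vector and let
$c(\partial U)$ be the total capacity of the edges with exactly one end in $U$.
The {\em load} of the network is
\[
\rho=\max_{y\in\cK}\ \max_U\ \frac{|\one_U^TD(y)|}{c(\partial U)} .
\]

\begin{lemma}\label{l.nec}
Let Assumptions \ref{a.graph}--\ref{a.nodes} hold. If the problem has a solution,
then $\rho\le1$.
\end{lemma}

\begin{proof}
Fix $x(0)$ and the initial controller states, and let $w(0)$ range over $\cW$. We
claim that $\tilde x\to0$ uniformly. Let $\bar x=\one_n^T\tilde x/n$. By
connectivity, $|\tilde x_i-\bar x|\le\sqrt n|z|$. In case (a), $\bar x=0$. In case
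(b), (\ref{err}) shows that $\tilde x$ is uniformly bounded on bounded time
intervals and that $\dot{\bar x}=\one_n^T\Delta/n$. Whenever
$|\bar x|>2\sqrt n|z|$, all the $\tilde x_i$ have the sign of $\bar x$ and
$|\tilde x_1|\ge|\bar x|/2$, so that $\frac{d}{dt}|\bar x|\le-\mu|\bar x|/(2n)$.
The claim follows.

Let $y_0(\cdot)$ be a solution in $\cK$. By invariance, for each $T$ we can choose
$w(0)$ so that $y(T+\cdot)=y_0(\cdot)$. Multiply (\ref{err}) by $\one_U^T$,
integrate over $[T,T+t]$ and let $T\to\infty$. This gives
$|\int_0^t\one_U^TD(y_0)|\le t\,c(\partial U)$. Divide by $t$ and let $t\to0$.
\end{proof}

\begin{remark}
The problem may have no solution when $\rho=1$. For two lossless nodes, one edge
and a constant demand equal to its capacity, $\dot z=2(\lambda-c_1)\le0$, and a
negative $z(0)$ is never corrected.
\end{remark}

\begin{example}\label{ex1}
Take a cyclically oriented triangle with $f=0$, unit capacities and
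$d_i=A\cos(t+\varphi+2\pi i/3)$, where $\varphi$ is unknown. Then $\rho=A/2$. If
the steady state flow is linear in $w\in\R^2$, as in \cite{DP}, its three phasors
are the vertices of an equilateral triangle of side $A$. One of them has modulus at
least $A/\sqrt3$. For $\sqrt3<A<2$ every admissible steady state flow is therefore
nonlinear in $w$, although $\rho<1$.
\end{example}

\section{Design of regulators at the edges}\label{sec2}

Two distinct edges belong to the same {\em block} of $G$ if they lie on a common
cycle. The blocks partition $E$. For a block $J$, let $B_J$ and $\lambda_J$ be the
corresponding parts of $B$ and $\lambda$. The space $\cN(B)$ is spanned by cycles,
and each cycle lies in one block. Hence
$\R^n=\cR(\one_n)\oplus\bigoplus_J\cR(B_J)$. Let $Q_J$ be the projection onto
$\cR(B_J)$ in this decomposition, and let $D_J=Q_JD$. Then
\begin{equation}\label{blocks}
Q_JB\lambda=B_J\lambda_J,\qquad D=\textstyle\sum_JD_J .
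\end{equation}

We first build an internal model for each block, as if its edges had a single
controller. The objects in the next lemma depend on $J$, but we usually omit the
index.

\begin{lemma}\label{l.im}
Let Assumptions \ref{a.graph}--\ref{a.nodes} hold. For each block $J$ there are an
integer $\nu$, a smooth map $\tau:\cK\to\R^\nu$, a globally Lipschitz vector field
$\phi$ on $\R^\nu$ and matrices $H,L$, with $\cR(H)\subseteq\cR(B_J)$, such that
$\xi^w=\tau(y)$ satisfies
\begin{equation}\label{im}
\dot\xi^w=\phi(\xi^w),\qquad D_J(y)=H\xi^w,
\end{equation}
and, for all $\xi,\xi'\in\R^\nu$,
\begin{equation}\label{contr}
(\xi-\xi')^T\big(\phi(\xi)-\phi(\xi')-LH(\xi-\xi')\big)\le-2|\xi-\xi'|^2 .
\end{equation}
None of these objects depends on the capacities.
\end{lemma}

\begin{proof}
Let $D^{(j)}(y)\in\cR(B_J)$ be the $j$th time derivative of $D_J(y)$, and let
$Z_j(y,y')=D^{(j)}(y)-D^{(j)}(y')$. The ring of analytic germs at a point of
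$\cK\times\cK$ is Noetherian. Hence for some $N\ge1$ we have
$Z_N=\sum_{j<N}A_jZ_j$ near that point, with analytic matrices $A_j$.
Differentiating along pairs of solutions gives an identity of the same form for
every larger $N$. By compactness there are $N$ and $M$ such that
\begin{equation}\label{noeth}
|Z_N|\le M\textstyle\sum_{j<N}|Z_j|\qquad\text{on }\cK\times\cK .
\end{equation}
Thus $D^{(N)}=\phi_0(D^{(0)},\ldots,D^{(N-1)})$ on $\cK$ for a Lipschitz map
$\phi_0$, which we extend to a globally Lipschitz map from $\cR(B_J)^N$ to
$\cR(B_J)$.

Let $\nu=N\operatorname{rank}B_J$ and identify $\cR(B_J)^N$ with $\R^\nu$. For
$\ell\ge1$ put $\tau=(D^{(0)},\ell^{-1}D^{(1)},\ldots,\ell^{1-N}D^{(N-1)})$. Then
(\ref{im}) holds with $H$ the selection of the first component and
\[
\phi(\xi)=\ell A_0\xi+
\big(0,\ldots,0,\ell^{1-N}\phi_0(\xi_0,\ell\xi_1,\ldots,\ell^{N-1}\xi_{N-1})\big),
\]
where $A_0$ now denotes the shift matrix. The second term has a Lipschitz bound
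independent of $\ell$. As $(H,A_0)$ is observable, there are $L_0$ and $P_0>0$
with $P_0(A_0-L_0H)+(A_0-L_0H)^TP_0=-I$. For $L=\ell L_0$ and $\ell$ large,
(\ref{contr}) holds in the coordinates $P_0^{1/2}\xi$.
\end{proof}

Next we turn the state of the internal model into an admissible flow.

\begin{lemma}\label{l.route}
Suppose also that $\rho<1$, and let $0<5\delta\le(1-\rho)\min_kc_k$. For each
block $J$ there is a smooth and globally Lipschitz map
$\gamma_J=(\gamma_k)_{k\in J}$ on $\R^\nu$ such that
\begin{equation}\label{route}
B_J\gamma_J(\xi)=H\xi\ \text{ on }\R^\nu,\qquad
|\gamma_k(\xi)|\le c_k-4\delta\ \text{ on }\tau(\cK).
\end{equation}
\end{lemma}

\begin{proof}
Gale's theorem \cite{Gale} states that a vector $D\perp\one_n$ equals $B\lambda$
for some $\lambda$ with all $|\lambda_k|\le\rho c_k$ if and only if
$|\one_U^TD|\le\rho\,c(\partial U)$ for all $U$. For $y\in\cK$ take such a flow
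$\lambda^y$ for $D(y)$. By (\ref{blocks}) and (\ref{im}),
$o^y=\lambda^y_J-B_J^\dagger H\tau(y)$ lies in $\cN(B_J)$, where $\dagger$ denotes
the pseudoinverse. On a neighborhood of $\tau(y)$, the $k$th entry of
$B_J^\dagger H\xi+o^y$ is at most $c_k-4\delta$ in modulus. Cover $\tau(\cK)$ by
finitely many such neighborhoods, and take smooth compactly supported functions
$\psi_j\ge0$, subordinate to them, whose sum is $1$ on $\tau(\cK)$. Then
$\gamma_J(\xi)=B_J^\dagger H\xi+\sum_j\psi_j(\xi)o^{y_j}$ satisfies (\ref{route}).
\end{proof}

Every edge of a block will run its own copy of the internal model, and the copies
will be coupled through cycles. Fix a spanning tree, and call the other edges
{\em chords}. A chord $l$ closes a cycle $\cC_l$ with the tree. Let
$\chi_l=(\chi_{kl})_k\in\{0,\pm1\}^m$ be a circulation with support $\cC_l$, and
let $X_l=\operatorname{diag}(\chi_l)$. Sums over $l$ run over the chords. Sums over
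$k\sim_lk'$ run over the pairs of consecutive edges of $\cC_l$, with one pair for
each node of the cycle.

\begin{lemma}\label{l.cycle}
For all $a,p\in\R^m$,
\begin{equation}\label{lap}
(X_la)^TB^TB(X_lp)=\sum_{k\sim_lk'}(a_k-a_{k'})(p_k-p_{k'}).
\end{equation}
Moreover, any two edges of a block are joined by a chain of pairs $k\sim_lk'$.
\end{lemma}

\begin{proof}
Suppose that $k,k'\in\cC_l$ meet at node $i$. Since $B\chi_l=0$, the $i$th entry
of $BX_la$ is $\pm(a_k-a_{k'})$, with a sign independent of $a$. The entries off
the cycle are zero. This proves (\ref{lap}).

If the second claim fails, some block splits into nonempty sets $E_1,E_2$ such
that no $\cC_l$ meets both. Since the $\chi_l$ span $\cN(B)$, the restriction of
any circulation to $E_1$ is then a circulation. Apply this to a cycle through an
edge of $E_1$ and an edge of $E_2$. The result is a nonzero circulation supported
on a forest, which is impossible.
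\end{proof}

We can now define the controllers. They have positive parameters
$\alpha,\epsilon,\kappa,\sigma,\beta,\Omega$.

{\it Carriers.} Let $\bar\nu=\max_J\nu_J$ and $\omega_l=\Omega(\bar\nu+2)^l$. The
numbers $j\omega_l$, with $1\le j\le\bar\nu+1$, are distinct multiples of
$\Omega$. Chord $l$ has a free-running oscillator,
\begin{equation}\label{c1}
\dot\theta_l=\omega_l,\qquad r_{ll}=\zeta_{ll}=e^{\ii\theta_l},\qquad
\theta_l\in\R/2\pi\mathbb Z .
\end{equation}
Each tree edge $k\in\cC_l$ has a resonator with state $r_{kl}\in\C$,
\begin{equation}\label{c2}
\dot r_{kl}=\ii\omega_l\zeta_{kl}-\beta\big(\zeta_{kl}-\Pi(\zeta_{kl})\big),\qquad
\zeta_{kl}=r_{kl}-\beta\chi_{kl}z_k ,
\end{equation}
where $\Pi$ is the projection onto the closed unit disc. For each block fix a
smooth compactly supported map $h:\C\to\R^\nu$ with
$h(e^{\ii\theta})=\sqrt2\,(\cos2\theta\ \ldots\ \cos(\nu+1)\theta)^T$, and put
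\[
\Gamma_k=\textstyle\sum_l\chi_{kl}\,h(r_{kl}).
\]
By (\ref{c1}) and (\ref{c2}), $\dot\Gamma_k$ is a locally Lipschitz function of
$z_k$ and of the states of edge $k$.

{\it Internal models and flows.} For each block let $\pi$ be the projection onto a
closed ball that contains all points within distance $1$ of $\tau(\cK)$. Let
$\sat_k$ be the projection onto $[-c_k+\delta,\,c_k-\delta]$. Edge $k\in J$ has a
state $\eta_k\in\R^\nu$ and implements
\begin{equation}\label{c3}
\begin{aligned}
\xi_k&=\eta_k-\tfrac\sigma\epsilon\Gamma_kz_k,\qquad
u_k=\sat_k\big(\gamma_k(\pi(\xi_k))-\kappa z_k\big),\\
\dot\eta_k&=\phi(\xi_k)+|J|\,Lb_k\big(u_k-\gamma_k(\xi_k)\big)
-\sigma\big(\xi_k-\pi(\xi_k)\big)+\tfrac\sigma\epsilon\dot\Gamma_kz_k,\\
\lambda_k&=u_k+\alpha\textstyle\sum_l\chi_{kl}\re\Pi(\zeta_{kl})
+\epsilon\,\Gamma_k^T\pi(\xi_k).
\end{aligned}
\end{equation}
These equations have the form (\ref{class}). A chord has $\nu_J+1$ states. A tree
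edge has $\nu_J+2n_k$ real states, where $n_k\le m-n+1$ is the number of cycles
$\cC_l$ through it.

Although $\dot z_k$ is not measured, along solutions we have
\begin{align}
\dot\zeta_{kl}&=\ii\omega_l\zeta_{kl}-\beta\big(\zeta_{kl}-\Pi(\zeta_{kl})\big)
-\beta\chi_{kl}\dot z_k\qquad(k\ne l),\label{zetadot}\\
\dot\xi_k&=\phi(\xi_k)+|J|\,Lb_k\big(u_k-\gamma_k(\xi_k)\big)
-\sigma\big(\xi_k-\pi(\xi_k)\big)-\tfrac\sigma\epsilon\Gamma_k\dot z_k .\label{xidot}
\end{align}
The second term of $\lambda_k$ is a pilot tone, by which the resonators lock to the
chord. The third term transmits the estimate $\xi_k$, and the last term of
(\ref{xidot}) demodulates it. By (\ref{lap}), the average effect is a diffusive
coupling between consecutive edges.

\begin{theorem}\label{th1}
Let Assumptions \ref{a.graph}--\ref{a.nodes} hold, let $\rho<1$ and let
$0<5\delta\le(1-\rho)\min_kc_k$. The parameters can be chosen so that
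(\ref{c1})--(\ref{c3}) solve the problem of load balancing under capacity
constraints. Moreover:
\begin{enumerate}
\item[(i)] $x-\one_nx_*$ and every $\xi_k-\tau(y)$ converge to zero exponentially,
uniformly on compact sets of initial conditions, and
$\limsup_{t\to\infty}|\lambda_k-\gamma_k(\tau(y))|\le\delta$;
\item[(ii)] for every initial condition, every node $i$ and every $t\ge0$,
\[
\min\{0,\min_j\tilde x_j(0)\}-\delta\ \le\ \tilde x_i(t)\ \le\
\max\{0,\max_j\tilde x_j(0)\}+\delta .
\]
\end{enumerate}
The order of the controllers does not depend on the capacities or on $\delta$.
\end{theorem}

\begin{proof}
Set $\alpha=\delta/(2m)$. The other parameters satisfy
$\epsilon,\beta\le1\le\kappa,\sigma,\Omega$ and are fixed in the order
$\epsilon,\kappa,\sigma,\beta,\Omega$. The symbols $K,K_0,K_1,\ldots$ denote
constants $\ge1$ that are independent of these five parameters and of the initial
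condition. The value of $K$ may change from one occurrence to the next. In a
formula about edge $k$, the symbols $J,\xi^w,L,\ldots$ refer to the block of $k$.

\smallskip
{\it Step 1. Capacities and practical convergence.} Take $\epsilon$ so small that
$\epsilon m\max|h|\max|\pi|\le\delta/2$ in every block. The last two terms of
$\lambda_k$ then have a sum of modulus at most $\delta$, so $|\lambda_k|\le c_k$.
Define
\[
\Gamma_k^*=\sum_l\chi_{kl}h(e^{\ii\theta_l}),\qquad
\lambda^w_k=\gamma_k(\xi^w)+\alpha\sum_l\chi_{kl}\cos\theta_l
+\epsilon\,\Gamma_k^{*T}\xi^w .
\]
The last two terms of $\lambda_k^w$ obey the same bound. They form a circulation,
because each cycle lies in one block. By (\ref{blocks}), (\ref{im}) and
(\ref{route}), $B\lambda^w=D(y)$. With $\tilde\lambda=\lambda-\lambda^w$ we obtain
\begin{equation}\label{inc}
\dot{\tilde x}=\Delta+B\tilde\lambda,\qquad
\dot z=B^T\Delta+B^TB\tilde\lambda,\qquad |\tilde\lambda_k|\le2c_k .
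\end{equation}
Let $R=\max_k(c_k+\max|\gamma_k\circ\pi|)$. If $|z_k|\ge R/\kappa$, then
$u_k=-(c_k-\delta)\sign z_k$, whatever the controller states are. Therefore
\begin{equation}\label{push}
|z_k|\ge R/\kappa\quad\Longrightarrow\quad
\tilde\lambda_k\sign z_k\le-(c_k-\delta)+(c_k-4\delta)+2\delta=-\delta .
\end{equation}
In case (a) we have $\one_n^T\tilde x=0$, and in case (b) we have
$-\tilde x^T\Delta\ge\mu\tilde x_1^2$. In both cases connectivity gives
\begin{equation}\label{coerc}
|\tilde x|^2\le K_0\big(|z|^2-\tilde x^T\Delta\big).
\end{equation}
Let $V_x=|\tilde x|^2/2$. By (\ref{inc})--(\ref{coerc}),
\[
\dot V_x=\tilde x^T\Delta+z^T\tilde\lambda
\le\tilde x^T\Delta-\delta|z|+\frac K\kappa
\le-\frac1K\min\{|\tilde x|,|\tilde x|^2\}+\frac K\kappa .
\]
For large $\kappa$, the error $\tilde x$ thus enters a ball
\begin{equation}\label{ball}
|\tilde x|\le K_1/\sqrt\kappa
\end{equation}
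within a time bounded in terms of $|\tilde x(0)|$, and stays there. The same
inequality bounds $\tilde x$, and hence $\dot z$, on the whole interval of
existence. The right-hand sides of (\ref{zetadot}) and (\ref{xidot}) then grow at
most linearly. So solutions exist for all $t\ge0$, and on bounded time intervals
they are bounded uniformly on compact sets of initial conditions.

\smallskip
{\it Step 2. Proof of (ii).} We use a bound on all subsets of nodes, in the manner
of \cite{AKK}. Take $\kappa\ge nR/\delta$, let
$M_j=\max\{0,\max_i\tilde x_i(0)\}+(n-j)R/\kappa$, and define
\[
\Theta(t)=\max_{U\subseteq V}\Big(\one_U^T\tilde x(t)-\sum_{j=1}^{|U|}M_j\Big).
\]
The empty set contributes the constant $0$, and $\Theta(0)=0$. Suppose that a
nonempty $U$ attains the maximum at time $t$. Removing or adding a node cannot
increase the bracket. Hence $\tilde x_i\ge M_{|U|}\ge0$ in $U$, and
$\tilde x_i\le M_{|U|}-R/\kappa$ outside $U$. It follows that $\one_U^T\Delta\le0$,
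and that every edge leaving $U$ has $|z_k|\ge R/\kappa$ and
$\one_U^Tb_k=\sign z_k$. By (\ref{inc}) and (\ref{push}),
$\one_U^T\dot{\tilde x}\le0$. The right derivative of $\Theta$ is thus nonpositive,
so $\Theta\equiv0$ and $\tilde x_i\le M_1$ for all $i$. This is the upper bound in
(ii). The lower bound is symmetric.

\smallskip
{\it Step 3. Error variables.} From now on we consider times at which (\ref{ball})
holds. We take $\kappa$ so large that (\ref{ball}) implies $|\tilde x|\le1$ and
$|LQ_J\tilde x|\le1$ for all $J$. Define
\[
\begin{gathered}
\tilde\xi_k=\xi_k-\xi^w-LQ_J\tilde x,\qquad q_k=\pi(\xi_k)-\xi^w,\qquad
v_k=u_k-\gamma_k(\xi^w),\\
a_{kl}=e^{-\ii\theta_l}\zeta_{kl}-1,\qquad p_{kl}=\Pi(1+a_{kl})-1,\qquad
g_k=(\Gamma_k-\Gamma_k^*)^T\pi(\xi_k).
\end{gathered}
\]
We set $a_{kl}=p_{kl}=0$ for $k\notin\cC_l$, and note that $a_{ll}=p_{ll}=0$. An
omitted index means that the entries are stacked, and $\col$ stacks over $k$. Let
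\[
\cE^2=|\tilde x|^2+|\tilde\xi|^2+|a|^2 .
\]
Since $\Pi$ commutes with rotations,
\begin{equation}\label{split}
\tilde\lambda=v+\alpha\sum_lX_l\re(e^{\ii\theta_l}p_l)
+\epsilon\col(\Gamma_k^{*T}q_k)+\epsilon g .
\end{equation}
On tree edges, $r_{kl}-e^{\ii\theta_l}=e^{\ii\theta_l}a_{kl}+\beta\chi_{kl}z_k$.
Projections are nonexpansive, and $\sat_k$ fixes $\gamma_k(\xi^w)$. Hence
\begin{equation}\label{bounds}
\begin{gathered}
|\Gamma-\Gamma^*|+|g|\le K(|a|+\beta|\tilde x|),\qquad |p|\le|a|,\qquad
|q|\le K(|\tilde\xi|+|\tilde x|),\qquad |\Delta|\le K|\tilde x|,\\
|v|\le K(|\tilde\xi|+\kappa|\tilde x|),\qquad
|\tilde\lambda-v|\le K(\epsilon|\tilde\xi|+|a|+|\tilde x|),\qquad |\dot z|\le K .
\end{gathered}
\end{equation}
From (\ref{zetadot}), (\ref{xidot}), (\ref{inc}) and (\ref{blocks}) we obtain
\begin{align}
\dot a_{kl}&=-\beta(a_{kl}-p_{kl})-\beta\chi_{kl}e^{-\ii\theta_l}\dot z_k
\qquad(k\ne l),\label{adot}\\
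\dot{\tilde\xi}_k&=F_k-\sigma\big(\xi_k-\pi(\xi_k)\big)
-\tfrac\sigma\epsilon\Gamma_k\dot z_k,\label{edot}
\end{align}
where
\[
F_k=\phi(\xi_k)-\phi(\xi^w)+|J|\,Lb_k\big(v_k+\gamma_k(\xi^w)-\gamma_k(\xi_k)\big)
-LQ_J\Delta-LB_J\tilde\lambda_J .
\]

Call a locally Lipschitz signal $\varsigma$ {\em slow} if
$|\varsigma|+|\dot\varsigma|\le K'\cE$ almost everywhere. Here and below $K'$ may
depend on $\epsilon,\kappa,\sigma,\beta$, but not on $\Omega$ or on the initial
condition. We claim that $\tilde x,\tilde\xi,a,p,\Delta,q,v$ are slow.

For $\tilde x,\tilde\xi,a$ this follows from (\ref{inc}) and
(\ref{bounds})--(\ref{edot}), and for $p$ from $|\dot p|\le|\dot a|$. In case (b),
$\dot\Delta_i=f_i'(x_i)\dot{\tilde x}_i+(f_i'(x_i)-f_i'(x_*))\dot x_*$, with
$x_*,\dot x_*$ bounded. So $\Delta$ is slow.

For $q$ and $v$, let $o(t)$ have bounded derivative, let $\mathcal P$ be the
projection onto a closed convex set that contains all points within distance
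$\iota>0$ of the range of $o$, and let $\varsigma$ be slow. Then
$\mathcal P(o+\varsigma)-o$ is slow. Indeed, it is bounded by $|\varsigma|$, and it
equals $\varsigma$ while $|\varsigma|<\iota$. At almost all other times its
derivative is at most $|\dot\varsigma|+2|\dot o|\le
|\dot\varsigma|+2|\dot o||\varsigma|/\iota$. With $o=\xi^w$, $\iota=1$ and
$\varsigma=\xi_k-\xi^w$, this shows that $q_k$ is slow. Then
$\varsigma=\gamma_k(\xi^w+q_k)-\gamma_k(\xi^w)-\kappa z_k$ is slow, by the
computation used for $\Delta$. With $o=\gamma_k(\xi^w)$ and $\iota=3\delta$, it
follows that $v_k$ is slow. This proves the claim.

An {\em oscillatory term} is a finite linear combination, with coefficients
independent of $\Omega$, of products $\varsigma\varsigma'\cos\vartheta$ and
$\varsigma\varsigma'\sin\vartheta$. Here $\varsigma,\varsigma'$ are real scalar
slow signals, and $\vartheta$ is an integer combination of the $\theta_l$ with
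$\dot\vartheta\neq0$, so that $|\dot\vartheta|\ge\Omega$. We denote oscillatory
terms by $O_1,O_2,O$.

\smallskip
{\it Step 4. The storages.} If $z_k\ge0$, then by (\ref{route})
\[
v_k\le\max\{K|q_k|-\kappa z_k,\,-3\delta\}\le K|q_k|-\min\{\kappa z_k,3\delta\},
\]
and the case $z_k\le0$ is symmetric. By (\ref{ball}),
$\min\{\kappa|z_k|,3\delta\}\ge\sqrt\kappa|z_k|/K$. Together with (\ref{bounds})
this gives, for large $\kappa$,
\[
z^T\tilde\lambda\le-\frac{\sqrt\kappa}K|z|^2+K|z|\cE
\le-|z|^2+\frac{K_2}{\sqrt\kappa}\cE^2 .
\]
By (\ref{coerc}),
\begin{equation}\label{Vx}
\dot V_x\le-\frac{|\tilde x|^2}{K_0}+\frac{K_2}{\sqrt\kappa}\cE^2 .
\end{equation}

\smallskip
{\it Step 5. The resonators.} We use two standard properties of the projection
$\mathcal P$ onto a closed convex set:
\begin{equation}\label{proj}
(\xi-\xi')^T(\mathcal P\xi-\mathcal P\xi')\ge|\mathcal P\xi-\mathcal P\xi'|^2,
\qquad
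(\xi-\xi'')^T(\xi-\mathcal P\xi)\ge|\xi-\mathcal P\xi|^2 ,
\end{equation}
where $\xi,\xi'$ are arbitrary and $\xi''$ is in the set. Let
$V_a=|a|^2/(2\beta)$. By (\ref{adot}), (\ref{proj}) and $a_{ll}=0$,
\[
\dot V_a\le-|a-p|^2-\Big(\sum_lX_l\re(e^{\ii\theta_l}a_l)\Big)^T\dot z .
\]
Substitute (\ref{inc}) and (\ref{split}) for $\dot z$. The terms containing
$\Delta$, $v$ or $q$ are oscillatory, since the frequencies $j\omega_l$ are
distinct and nonzero. The term containing $g$ is at most
$K\epsilon|a|(|a|+\beta|\tilde x|)$. By (\ref{lap}), the term containing $p$ is an
oscillatory term plus
\[
-\frac\alpha2\sum_l\sum_{k\sim_lk'}
\re\big(\overline{(a_{kl}-a_{k'l})}\,(p_{kl}-p_{k'l})\big)
\le-\frac\alpha2\sum_l\sum_{k\sim_lk'}|p_{kl}-p_{k'l}|^2\le-\frac{|p|^2}K .
\]
The last inequality holds because $p_{ll}=0$. Now
$|a-p|^2+|p|^2/K\ge2|a|^2/K_3$ for some $K_3$. For small $\epsilon$, Young's
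inequality gives
\begin{equation}\label{Va}
\dot V_a\le-\frac{|a|^2}{K_3}+\beta^2|\tilde x|^2+O_1 .
\end{equation}

\smallskip
{\it Step 6. The estimates.} Let $V_\xi=|\tilde\xi|^2/2$. Write
$\tilde\xi_k=\bar\xi_J+\xi_k^\perp$, where $\bar\xi_J$ is the mean of the
$\tilde\xi_k$ over $J$. Then $\xi_k=\xi^w+\bar\xi_J+\xi^\perp_k+LQ_J\tilde x$. By
(\ref{route}) and Lipschitz continuity, the mean of the $F_k$ over $J$ differs from
\[
\phi(\xi^w+\bar\xi_J)-\phi(\xi^w)-LH\bar\xi_J+LB_J(v-\tilde\lambda)_J
\]
by at most $K(|\xi^\perp|+|\tilde x|)$. Also
$|F_k|\le K(|\tilde\xi|+|a|+\kappa|\tilde x|)$. Using (\ref{contr}),
(\ref{bounds}) and $\sum_J|J||\bar\xi_J|^2=|\tilde\xi|^2-|\xi^\perp|^2$, we find
\begin{align*}
\sum_k\tilde\xi_k^TF_k
&\le-2\big(|\tilde\xi|^2-|\xi^\perp|^2\big)
+K|\tilde\xi|\big(\epsilon|\tilde\xi|+|\xi^\perp|+|a|+|\tilde x|\big)
+K|\xi^\perp|\big(|\tilde\xi|+|a|+\kappa|\tilde x|\big)\\
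&\le-\tfrac32|\tilde\xi|^2+K_4\big(|\tilde x|^2+|a|^2+\kappa^2|\xi^\perp|^2\big),
\end{align*}
provided that $K\epsilon\le1/4$. This is the last requirement on $\epsilon$. None
of these requirements involves $\kappa,\sigma,\beta$ or $\Omega$.

The point $\xi^w+LQ_J\tilde x$ lies in the ball onto which $\pi$ projects. By
(\ref{proj}), the second term of (\ref{edot}) contributes at most
$-\sigma\sum_k|\xi_k-\pi(\xi_k)|^2$ to $\dot V_\xi$.

The third term contributes
$-\frac\sigma\epsilon\col(\Gamma_k^T\tilde\xi_k)^T\dot z$. Replace $\Gamma_k$ by
$\Gamma_k^*$, substitute (\ref{inc}) and (\ref{split}), and drop the term
containing $g$. By (\ref{bounds}), the total error is at most
\[
K\frac\sigma\epsilon|\tilde\xi|\big(|a|+\beta|\tilde x|\big)
\le\frac12|\tilde\xi|^2+K\frac{\sigma^2}{\epsilon^2}\big(|a|^2+\beta^2|\tilde x|^2\big).
\]
The remaining terms that contain $\Delta$, $v$ or $p$ are oscillatory. The
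carriers $\sqrt2\cos j\theta_l$ have distinct frequencies and mean square $1$. So,
by (\ref{lap}) applied to each component, the term containing $q$ is an
oscillatory term plus
\[
-\sigma\sum_l\sum_{k\sim_lk'}(\tilde\xi_k-\tilde\xi_{k'})^T(q_k-q_{k'})
\le-\sigma\sum_l\sum_{k\sim_lk'}|\pi(\xi_k)-\pi(\xi_{k'})|^2 .
\]
Here we used (\ref{proj}) and the fact that, within a block,
$\tilde\xi_k-\tilde\xi_{k'}=\xi_k-\xi_{k'}$ and
$q_k-q_{k'}=\pi(\xi_k)-\pi(\xi_{k'})$. The second part of Lemma \ref{l.cycle} and
the triangle inequality give
\[
|\xi^\perp|^2\le K_5\Big(\sum_k|\xi_k-\pi(\xi_k)|^2
+\sum_l\sum_{k\sim_lk'}|\pi(\xi_k)-\pi(\xi_{k'})|^2\Big).
\]
With $\sigma=K_4K_5\kappa^2$ the terms in $|\xi^\perp|^2$ cancel, and
\begin{equation}\label{Vxi}
\dot V_\xi\le-|\tilde\xi|^2+K_4|\tilde x|^2
+\Lambda\big(|a|^2+\beta^2|\tilde x|^2\big)+O_2 ,
\end{equation}
where $\Lambda=K_4+K\sigma^2/\epsilon^2$ is independent of $\beta$ and $\Omega$.

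\smallskip
{\it Step 7. Conclusion.} Let
\[
W=V_\xi+A_xV_x+A_aV_a,\qquad A_x=K_0(K_4+2),\qquad A_a=K_3(\Lambda+1).
\]
Fix $\kappa$ so that it meets the earlier requirements and
$A_xK_2/\sqrt\kappa\le1/2$. This determines $\sigma,\Lambda$ and $A_a$. Then fix
$\beta$ with $(\Lambda+A_a)\beta^2\le1$. By (\ref{Vx}), (\ref{Va}) and
(\ref{Vxi}),
\[
\dot W\le-\tfrac12\cE^2+O,\qquad \cE^2/K'\le W\le K'\cE^2 .
\]
Form $\hat O$ from $O$ by replacing each $\cos\vartheta$ with
$\sin\vartheta/\dot\vartheta$ and each $\sin\vartheta$ with
$-\cos\vartheta/\dot\vartheta$. Since the other factors are slow,
\[
|\hat O|+\Big|\frac{d\hat O}{dt}-O\Big|\le\frac{K'}\Omega\cE^2
\]
almost everywhere. For large $\Omega$, the locally Lipschitz function $W-\hat O$
lies between $W/2$ and $2W$, and its derivative is at most $-\cE^2/4$. Hence $\cE$
decays exponentially once (\ref{ball}) holds, at a rate independent of the initial
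condition. With Step 1, this proves the convergence in (i), and in particular
$z\to0$. It also shows that $\xi_k$ and $\zeta_{kl}$ are bounded, and hence so are
$\eta_k$ and $r_{kl}$. Finally, $v\to0$ and $|\lambda_k-u_k|\le\delta$, which gives
the last claim in (i).
\end{proof}

\begin{remark}{\bf (Choice of the routing)}
Suppose that for each block a continuous map $\lambda_J^0$ on $D_J(\cK)$ is
prescribed, with $B_J\lambda^0_J(D)=D$ and $|\lambda_k^0|<c_k$. It could come from
minimizing a transportation cost. In the proof of Lemma \ref{l.route}, take
$5\delta$ below the capacity margin of this map, use
$\lambda_J^y=\lambda_J^0(D_J(y))$ and shrink the neighborhoods. Then
$|\gamma_k(\tau(y))-\lambda_k^0(D_J(y))|\le\delta$ on $\cK$. By (i), the flows
asymptotically follow the prescribed routing to within $2\delta$, where $\delta$ is
arbitrarily small.
\end{remark}

{\it State constraints.} For lossless nodes, statement (ii) gives
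\[
x_i(t)\ge\min_jx_j(0)+\int_0^t\frac{\one_n^Td(w)}n-\delta ,
\]
and a corresponding upper bound. The storages therefore remain nonnegative as long
as the smallest initial stock exceeds the cumulative deficit per node by $\delta$.
This holds during the whole transient and for arbitrary initial estimates.

\section{Flow networks with harmonic demand and supply}\label{sec3}

We return to the linear setting of \cite{DP}, in which
\begin{equation}\label{lin}
f=0,\qquad s(w)=Sw,\qquad S=-S^T,\qquad d(w)=Pw .
\end{equation}
Here $D_J=-Q_JPw$. We say that edge $k$ {\em estimates} $w$ if some function
$\hat w_k$ of $(\bar\eta_k,z_k)$ satisfies $\hat w_k(t)-w(t)\to0$ along every
closed-loop solution. The next result says when the estimators postulated in
\cite{DP} exist.

\begin{theorem}\label{th2}
Let Assumptions \ref{a.graph} and \ref{a.exo} and (\ref{lin}) hold, and let
$\rho<1$. Then the problem has a solution with at most $n_w+2(m-n+1)$ states per
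edge. In this solution, every edge of a block $J$ with $(Q_JP,S)$ observable
estimates $w$. Conversely, if $\cW$ contains a neighborhood of the origin and
$(Q_JP,S)$ is not observable, then no edge of $J$ estimates $w$ in any solution of
the problem.
\end{theorem}

\begin{proof}
Let $(H,\bar S)$ be the observable pair obtained from $(-Q_JP,S)$ by factoring out
the unobservable subspace, and let $\tau$ be the quotient map. Choose $L$ such that
$\bar S-LH+2I$ is Hurwitz. In coordinates in which a quadratic Lyapunov function of
this matrix is $|\xi|^2$, the conclusions of Lemma \ref{l.im} hold with
$\phi(\xi)=\bar S\xi$ and $\nu\le n_w$. Theorem \ref{th1} gives the first claim. If
$(Q_JP,S)$ is observable, then $\tau$ is invertible and $\hat w_k=\tau^{-1}\xi_k$
is an estimate.

For the converse, take any controllers that solve the problem. The closed loop is
autonomous in $(w,z,\bar\eta)$, and its solutions are bounded in these variables.
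Their limit sets are invariant and lie in $\{z=0\}$. As $S$ is skew symmetric,
$w(0)$ is a limit point of $w(t)$. Hence every solution $w$ in $\cW$ is part of a
closed-loop solution with $z\equiv0$. Along such a solution $B\lambda=D$, and thus
$B_{J'}\lambda_{J'}=D_{J'}$ for all blocks $J'$.

Take one such solution for $w\equiv0$, and a second one for a nonzero $w$ with
$Q_JPw\equiv0$. Use the controller trajectories of the first on $J$, and those of
the second on the other blocks. The resulting flow still satisfies
$B\lambda=D(w)$. We have thus built a closed-loop solution for the nonzero $w$,
with $z\equiv0$, in which the edges of $J$ behave exactly as they do for
$w\equiv0$. An estimate at one of them would approach both $0$ and $w(t)$. This is
impossible, since $|w(t)|$ is a positive constant.
\end{proof}

In particular, if $G$ is $2$-connected and $(YP,S)$ is observable, then every edge
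recovers the whole state of the exosystem from its own vanishing error.

\setcounter{example}{0}
\begin{example}
(Cont'd) The triangle is a single block and $\nu=2$. For every $A<2$, the load is
balanced with three states on the chord and four on each of the other two edges.
For $A>2$ the problem has no solution.
\end{example}

Since Theorem \ref{th1} allows nonlinear exosystems, the frequencies need not be
known.

\begin{corollary}
Let $G$ be connected and $f=0$. Fix an integer $n_\omega$, a bound $M$ and
$\bar\rho<1$. There are controllers of the form (\ref{class}), with at most
$(4n_\omega+1)(n-1)+2(m-n+1)$ states per edge, that respect the capacities, have
bounded states and achieve $z\to0$ for every initial condition and every demand
\[
d(t)=d_0+\sum_{j=1}^{n_\omega}\big(d_j\cos\varpi_jt+d_j'\sin\varpi_jt\big)
\]
such that $|\varpi_j|\le M$, $|d_0|^2+\sum_j(|d_j|^2+|d_j'|^2)\le M^2$, and
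$|\one_U^TYd(t)|\le\bar\rho\,c(\partial U)$ for all $U$ and all $t\in\R$.
\end{corollary}

\begin{proof}
These demands are generated by the polynomial exosystem $\dot\varpi_j=0$,
$\dot w_0=0$, $\dot w_j=\varpi_jw_j'$, $\dot w_j'=-\varpi_jw_j$, with
$d=w_0+\sum_jw_j$. The three conditions define a compact invariant set with
$\rho\le\bar\rho$. The difference of two such demands satisfies a monic linear
differential equation of order $4n_\omega+1$, whose constant coefficients are
bounded in terms of $M$ and $n_\omega$. Hence (\ref{noeth}) holds with
$N=4n_\omega+1$, so that $\nu_J\le(4n_\omega+1)(n-1)$. Apply Theorem \ref{th1}.
\end{proof}

No excitation condition is needed: amplitudes may vanish and frequencies may
coincide.

\section{Conclusions}\label{sec4}

For analytic exosystems on compact invariant sets and the nodes of Assumption
\ref{a.nodes}, the cut condition decides whether the load can be balanced, except
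on the boundary $\rho=1$. Below this boundary the absence of communication links
costs no capacity, and the order of the controllers does not grow with the load.

The result concerns the nominal model, as is to be expected for exact nonlinear
regulation with finitely many states \cite{BAM}. The resonators are tuned exactly
to the frequencies of the chords, although all phases are arbitrary. The gains and
carrier frequencies given by the proof are large, and we have not studied the
effect of measurement noise. The bandwidth needed as $\rho\to1$, and designs that
do not use the graph, remain to be investigated.

\begin{thebibliography}{99}

\bibitem{AM} B.~D.~O. Anderson and J.~B. Moore. Time-varying feedback laws for
decentralized control. {\em IEEE Trans. Automat. Control}, 26(5), 1981.

\bibitem{AKK} E.~Anshelevich, D.~Kempe, and J.~Kleinberg. Stability of load
balancing algorithms in dynamic adversarial systems. {\em SIAM J. Comput.}, 37(5),
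2008.

\bibitem{BBGP} D.~Bauso, F.~Blanchini, L.~Giarr\'e, and R.~Pesenti. The linear
saturated decentralized strategy for constrained flow control is asymptotically
optimal. {\em Automatica}, 49(7), 2013.

\bibitem{BAM} M.~Bin, D.~Astolfi, and L.~Marconi. About robustness of control
systems embedding an internal model. arXiv:2010.08794, 2020.

\bibitem{BMU} F.~Blanchini, S.~Miani, and W.~Ukovich. Control of
production-distribution systems with unknown inputs and system failures. {\em IEEE
Trans. Automat. Control}, 45(6), 2000.

\bibitem{BDP} M.~B\"urger and C.~De Persis. Dynamic coupling design for nonlinear
output agreement and time-varying flow control. {\em Automatica}, 51, 2015.
arXiv:1311.7562.

\bibitem{BDA} M.~B\"urger, C.~De Persis, and F.~Allg\"ower. Dynamic pricing control
for constrained distribution networks with storage. {\em IEEE Trans. Control Netw.
Syst.}, 2(1), 2015.

\bibitem{BI} C.~I. Byrnes and A.~Isidori. Nonlinear internal models for output
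regulation. {\em IEEE Trans. Automat. Control}, 49(12), 2004.

\bibitem{CCR} F.~Chen, Y.~Cao, and W.~Ren. Distributed average tracking of multiple
time-varying reference signals with bounded derivatives. {\em IEEE Trans. Automat.
Control}, 57(12), 2012.

\bibitem{DP} C.~De Persis. Balancing time-varying demand-supply in distribution
networks: an internal model approach. arXiv:1302.0741, 2013.

\bibitem{Gale} D.~Gale. A theorem on flows in networks. {\em Pacific J. Math.}, 7,
1957.

\bibitem{GK} J.-P. Gauthier and I.~Kupka. {\em Deterministic Observation Theory and
Applications}. Cambridge University Press, 2001.

\bibitem{KSC} T.~Kim, H.~Shim, and D.~D. Cho. Distributed Luenberger observer
design. In {\em Proc. 55th IEEE Conf. on Decision and Control}, 2016.

\bibitem{SDT} T.~Scholten, C.~De Persis, and P.~Tesi. Quasi-optimal regulation of
flow networks with input constraints. arXiv:1606.08220, 2016.

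\bibitem{TSD} S.~Trip, T.~Scholten, and C.~De Persis. Optimal regulation of flow
networks with transient constraints. {\em Automatica}, 104, 2019. arXiv:1708.00728.

\bibitem{TJUM} A.~Tuladhar, H.~Jin, T.~Unger, and K.~Mauch. Control of parallel
inverters in distributed AC power systems with consideration of line impedance
effect. {\em IEEE Trans. Ind. Appl.}, 36(1), 2000.

\bibitem{VG} G.~Valmorbida and S.~Galeani. Nonlinear output regulation for
over-actuated linear systems. In {\em Proc. 52nd IEEE Conf. on Decision and
Control}, pages 4485--4490, 2013.

\bibitem{WS} J.~Wei and A.~J. van der Schaft. Load balancing of dynamical
distribution networks with flow constraints and unknown in/outflows. {\em Systems
Control Lett.}, 62(11), 2013. arXiv:1303.4554.

\end{thebibliography}

\end{document}
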